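\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\E}{\mathrm{E}_0}
\newcommand{\Prob}{\mathrm{P}_0}
\newcommand{\B}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}

\title{A short proof of Bayesian adaptation\\ in mildly ill-posed inverse problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Knapik, Szab\'o, van der Vaart and van Zanten proved that empirical and
hierarchical Bayes selection of the regularity of a Gaussian prior gives
minimax contraction rates in mildly ill-posed inverse problems, up to slowly
varying factors, over Sobolev and analytic balls. We give a short and
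elementary proof. A pathwise inequality between posterior means and marginal
likelihoods reduces the problem to the risk of a single deterministic prior,
and makes an upper bound on the selected regularity unnecessary. The proof also
removes the slowly varying factor for Sobolev balls and reduces it for analytic
balls.
\end{abstract}

\section{Introduction}

In a Bayesian treatment of an inverse problem the regularization is supplied by
the prior, see for instance \cite{Stuart}. The right amount depends on the
smoothness of the unknown parameter, and a Gaussian prior of the wrong
regularity leads to a slow rate of recovery \cite{KVZ}. It is therefore common
to let the data choose the regularity, either by maximizing the marginal
likelihood or through a hyper-prior.

The standard setting for the analysis of these methods is the sequence model
\begin{equation}\label{eq:model}
Y_i=\kappa_i\mu_i+n^{-1/2}Z_i,\qquad C^{-1}i^{-p}\le\kappa_i\le Ci^{-p},
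\qquad i=1,2,\ldots.
\end{equation}
Here the $Z_i$ are independent standard normal variables, the $\kappa_i$ are
known, $p\ge0$ and $C\ge1$ are constants, and $\mu\in\ell_2$ is unknown. The
minimax rate is $n^{-\beta/(1+2\beta+2p)}$ over Sobolev balls of order $\beta$,
and $n^{-1/2}(\log n)^{1/2+p}$ over analytic balls \cite{Cavalier}. For $p=0$ an
adaptive hierarchical prior was constructed by Belitser and Ghosal \cite{BG}.
The main result of Knapik, Szab\'o, van der Vaart and van Zanten
\cite[Theorems 2.3 and 2.5]{KSVZ} is that for every $p\ge0$ the empirical and
hierarchical Bayes posteriors attain both rates, up to slowly varying factors.

The proof in \cite{KSVZ} traps the maximizer of the marginal likelihood between
two bounds that are defined implicitly in terms of the true parameter. It then
controls the posterior risk uniformly between these bounds. This takes four
entropy arguments, a decomposition of the bias into a growing number of blocks,
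and a case distinction on the size of the upper bound. The method was refined in
\cite{SVZ}, where it gives credible balls of minimax size that cover polished
tail parameters, and it is followed in \cite[Appendix H]{Koers} for smoothness
norms. A second route is the general theory of Rousseau and Szab\'o \cite{RS},
which uses tests, entropy bounds, small ball probabilities and changes of
measure. It removes the logarithmic factor from the Sobolev rate in the direct
problem, and has recently been extended to truncated priors in nonlinear inverse
problems \cite{GS}. The modulus of continuity approach of \cite{KS} transfers
rates from the direct to the inverse problem, but for the priors considered here
it was carried out only with a fixed regularity.

In this paper we show that most of this work can be avoided. Let $\ell_n(\alpha)$
be the marginal log-likelihood of the regularity $\alpha$. Our main observation
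is that if $\alpha\ge a$ and $\ell_n(\alpha)\ge\ell_n(a)$, then the distance
between the posterior means for $\alpha$ and $a$ is bounded by a deterministic
number. For $a$ in a compact subset of $(0,\infty)$ this number has the order of
the posterior spread at $a$. The bound holds whatever the truth and however large
$\alpha$ is, so oversmoothing does not have to be excluded. It is enough to find
one deterministic $a$, with small risk, such that $\ell_n$ is well below its
maximum on $[0,a]$. This requires one variance computation and Markov's
inequality. The same argument covers both procedures and both types of balls, for
all $\kappa_i$ as in \eqref{eq:model}. We use no result of \cite{KSVZ}. In
particular, their two-sided bound on the maximizer is neither needed nor
reproved.

Several ingredients have precedents. Comparing a selected estimator with a fixed,
less smooth one is the principle of Lepski's method \cite{Lepski}, where closeness
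of the two is built into the selection rule. The monotonicity that we use is that
of Kneip's ordered smoothers \cite{Kneip}; see \cite{LW} for an application to
inverse problems. Blanchard, Hoffmann and Rei\ss\ \cite{BHR} use it to bound the
distance between two spectral estimators by a difference of residuals, and our
Lemma~\ref{lem:compare} is an analogue for the marginal likelihood. The splitting
of $\ell_n$ into a bias term, a variance term and a centered remainder is used in
\cite{SV}, and for the derivative of $\ell_n$ in \cite{KSVZ}. From \cite{KSVZ} we
also take the idea of bounding the normalizing constant of the hierarchical
posterior by integrating over an interval of length of the order $1/\log n$.

Section~\ref{sec:main} describes the procedures and states the results. They are
proved in Sections~\ref{sec:compare}--\ref{sec:HB}. The estimates of
deterministic sums that we need are derived in Section~\ref{sec:aux}.

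\subsection{Notation}
We write $\|\cdot\|$ for the $\ell_2$-norm, and
$\|\mu\|_\beta^2=\sum_i i^{2\beta}\mu_i^2$ and
$\|\mu\|_{A^\gamma}^2=\sum_i e^{2\gamma i}\mu_i^2$ for the Sobolev and analytic
norms. Probability and expectation under the true parameter $\mu_0$ are denoted
by $\Prob$ and $\E$. Throughout, $\B$ is either a Sobolev ball
$\{\|\mu_0\|_\beta\le R\}$ or an analytic ball $\{\|\mu_0\|_{A^\gamma}\le R\}$,
with arbitrary fixed $\beta,\gamma,R>0$. The symbol $\lesssim$ means inequality
up to a constant factor. Constants, and the meaning of ``large $n$'', may depend
on $C$, $p$, $\B$ and the hyper-prior, but not on $\alpha$ or on $\mu_0\in\B$.

\section{Main results}\label{sec:main}

\subsection{The empirical and hierarchical Bayes procedures}

The priors are $\Pi_\alpha=\bigotimes_i\mathcal N(0,i^{-1-2\alpha})$. Put
\[
s_i(\alpha)=n\kappa_i^2i^{-1-2\alpha},\qquad
w_i(\alpha)=\frac{s_i(\alpha)}{1+s_i(\alpha)},\qquad
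v_i(\alpha)=\frac{w_i(\alpha)}{n\kappa_i^2}.
\]
All three are nonincreasing in $\alpha$. By conjugacy, the posterior is
$\Pi_\alpha(\cdot\mid Y)=\bigotimes_i\mathcal N(\hat\mu_{\alpha,i},v_i(\alpha))$,
where $\hat\mu_{\alpha,i}=w_i(\alpha)Y_i/\kappa_i$. Its risk is
\begin{equation}\label{eq:risk}
R_n(\alpha)=\int\|\mu-\mu_0\|^2\,\Pi_\alpha(d\mu\mid Y)
=\|\hat\mu_\alpha-\mu_0\|^2+\sum_iv_i(\alpha).
\end{equation}
The marginal log-likelihood, relative to the law of pure noise, is
\begin{equation}\label{eq:ell}
\ell_n(\alpha)=\frac12\sum_i\Bigl(w_i(\alpha)\,nY_i^2-\log\bigl(1+s_i(\alpha)\bigr)\Bigr).
\end{equation}

The two procedures are those of \cite{KSVZ}. The \emph{empirical Bayes posterior}
is $\Pi_{\hat\alpha_n}(\cdot\mid Y)$, where $\hat\alpha_n$ is any measurable
maximizer of $\ell_n$ over $[0,\log n]$. The \emph{hierarchical Bayes posterior}
belongs to the prior $\int_0^\infty\Pi_\alpha\,\lambda(\alpha)\,d\alpha$, for a
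probability density $\lambda$ on $(0,\infty)$. It is given by
\begin{equation}\label{eq:HB}
\Pi(\cdot\mid Y)=\int_0^\infty\Pi_\alpha(\cdot\mid Y)\,\lambda(\alpha\mid Y)\,d\alpha,
\qquad \lambda(\alpha\mid Y)\propto e^{\ell_n(\alpha)}\lambda(\alpha).
\end{equation}

\subsection{Adaptation and contraction rates}

We start with the pathwise inequality. For $\alpha>0$ let
\[
D(\alpha)=\sum_i\log\bigl(1+s_i(\alpha)\bigr),\qquad
\bar v(\alpha)=\sup_iv_i(\alpha).
\]

\begin{lemma}\label{lem:compare}
Almost surely, for all $0<a\le\alpha$,
\begin{equation}\label{eq:compare}
\|\hat\mu_\alpha-\hat\mu_a\|^2\le
\bar v(a)\bigl(D(a)+2\ell_n(a)-2\ell_n(\alpha)\bigr).
\end{equation}
Consequently, every $\alpha$ in the set
$G_a=\{\alpha\ge a:\ell_n(\alpha)\ge\ell_n(a)\}$ satisfies
\begin{equation}\label{eq:U}
R_n(\alpha)\le U_n(a):=2R_n(a)+2\bar v(a)D(a).
\end{equation}
\end{lemma}

To apply the lemma we must show that the procedures select values in $G_a$, for a
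suitable $a$. Define the effective dimension $N_\alpha$ by
\[
r_\alpha=1+2\alpha+2p,\qquad N_\alpha=n^{1/r_\alpha}.
\]
With $\tau_n=\sqrt{\log n\,\log\log n}$, we attach to the ball $\B$ a regularity
$b$, a radius $\rho$ and a rate $\eps_n$:
\begin{equation}\label{eq:table}
\begin{array}{llll}
\text{Sobolev:}& b=\beta,&\rho=R,&\eps_n=n^{-\beta/(1+2\beta+2p)},\\[4pt]
\text{analytic:}& b=(\log n)/\tau_n,\quad&\rho=R\bigl(b/(e\gamma)\bigr)^b,\quad
&\eps_n=n^{-1/2}e^{(1+2p)\tau_n}.
\end{array}
\end{equation}
Since $\max_{x>0}x^be^{-\gamma x}=(b/(e\gamma))^b$, in both cases
$\|\mu_0\|_b\le\rho$ for all $\mu_0\in\B$. Put
\[
m=(r_b+\rho^2)N_b .
\]
In the Sobolev case $m$ is a constant times $n^{1/r_\beta}$. In the analytic case
$\log N_b\sim\tau_n/2$ and $\log\rho^2\sim2b\log b\sim\tau_n$, so that
$\log m\sim3\tau_n/2$. Hence in both cases, for large $n$,
\begin{equation}\label{eq:bm}
1\lesssim b\le\log n,\qquad m\ge(\log n)^6,\qquad
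r_b\,m^{1+2p}/n\lesssim\eps_n^2 .
\end{equation}
The next theorem says that the likelihood rejects priors whose effective
dimension exceeds a large multiple of $m$.

\begin{theorem}\label{thm:lik}
There are constants $c,C_1>0$ and events $A_n$, depending on $\mu_0$, such that
$\sup_{\mu_0\in\B}\Prob(A_n^c)\to0$ and, for large $n$, on $A_n$,
\[
\ell_n(\alpha)\le\ell_n(b)+C_1m-cN_\alpha\qquad\text{for all }\alpha\in[0,b].
\]
\end{theorem}

Lemma~\ref{lem:compare} and Theorem~\ref{thm:lik} together give the contraction
rate of the empirical Bayes posterior.

\begin{theorem}\label{thm:EB}
Let $\B$ be any Sobolev or analytic ball and let $\eps_n$ be as in
\eqref{eq:table}. Then, for every $M_n\to\infty$,
\[
\sup_{\mu_0\in\B}\E\,\Pi_{\hat\alpha_n}\bigl(\|\mu-\mu_0\|\ge M_n\eps_n\mid Y\bigr)\to0 .
\]
\end{theorem}

For the hierarchical procedure we need a lower bound on the hyper-prior.

\begin{assumption}\label{ass}
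For every $\delta>0$ there is $c_\delta>0$ such that
$\lambda(\alpha)\ge e^{-c_\delta\alpha}$ for all $\alpha\ge\delta$.
\end{assumption}

Assumption 2.4 of \cite{KSVZ} asks that on every $[\delta,\infty)$ the density
$\lambda$ lies between two positive multiples of a function
$\alpha^{-c_3}e^{-c_2\alpha}$. This implies Assumption~\ref{ass}, because
$(1+|\log\alpha|)/\alpha$ is bounded on $[\delta,\infty)$.

\begin{theorem}\label{thm:HB}
Let $\B$ and $\eps_n$ be as in Theorem~\ref{thm:EB}. Under Assumption~\ref{ass},
for every $M_n\to\infty$,
\[
\sup_{\mu_0\in\B}\E\,\Pi\bigl(\|\mu-\mu_0\|\ge M_n\eps_n\mid Y\bigr)\to0 .
\]
\end{theorem}

These two theorems contain Theorems 2.3 and 2.5 of \cite{KSVZ}, including the
explicit slowly varying factors given there. For Sobolev balls that factor is
$(\log n)^2(\log\log n)^{1/2}$, whereas $\eps_n$ is exactly the minimax rate. For
analytic balls the rate in \cite{KSVZ} is at least
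$n^{-1/2}\exp\bigl(\frac14(1+2p)\sqrt{\log n}\,\log\log n\bigr)$, which is of
larger order than $\eps_n$. We do not claim that our slowly varying factor
$e^{(1+2p)\tau_n}$ is the best possible for these procedures.

\section{Proof of Lemma~\ref{lem:compare}}\label{sec:compare}

For $a>0$ we have $\sum_is_i(a)<\infty$. Hence $D(a)$ is finite and
$\sum_iw_i(a)Y_i^2$ has finite mean. By monotonicity, almost surely the latter
series converges for all $a>0$.

Let $d_i=w_i(a)-w_i(\alpha)$. Then $0\le d_i/(n\kappa_i^2)\le\bar v(a)$, so
\[
\|\hat\mu_\alpha-\hat\mu_a\|^2=\sum_i\frac{d_i}{n\kappa_i^2}\,d_i\,nY_i^2
\le\bar v(a)\sum_id_i\,nY_i^2 .
\]
By \eqref{eq:ell} the last sum equals
$2\ell_n(a)-2\ell_n(\alpha)+D(a)-D(\alpha)$. As $D(\alpha)\ge0$, this proves
\eqref{eq:compare}. For $\alpha\in G_a$ it follows that
$\|\hat\mu_\alpha-\mu_0\|^2\le2\|\hat\mu_a-\mu_0\|^2+2\bar v(a)D(a)$. Adding
$\sum_iv_i(\alpha)\le\sum_iv_i(a)$ gives \eqref{eq:U}. \qed

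\section{Proof of Theorem~\ref{thm:lik}}\label{sec:lik}

Write $nY_i^2=1+\theta_i^2+\xi_i$, where $\theta_i^2=n\kappa_i^2\mu_{0,i}^2$. The
$\xi_i$ are independent, with mean zero and variance $2+4\theta_i^2$. For
$0\le\alpha\le b$,
\begin{equation}\label{eq:split}
2\ell_n(\alpha)-2\ell_n(b)
=\sum_i\bigl(w_i(\alpha)-w_i(b)\bigr)\theta_i^2+H(b)-H(\alpha)+S(\alpha),
\end{equation}
where
\[
H(\alpha)=\sum_i\Bigl(\log\bigl(1+s_i(\alpha)\bigr)-w_i(\alpha)\Bigr),\qquad
S(\alpha)=\sum_i\bigl(w_i(\alpha)-w_i(b)\bigr)\xi_i .
\]

\subsection{The deterministic terms}

By Lemma~\ref{lem:aux}(i) with $q=2b+2p$, the first sum in \eqref{eq:split} is at
most
\begin{equation}\label{eq:signal}
\sum_i\bigl(1-w_i(b)\bigr)\theta_i^2\le C^4\,nN_b^{-2b-2p}\|\mu_0\|_b^2
\le C^4N_b\,\rho^2\le C^4m .
\end{equation}
By Lemma~\ref{lem:aux}(iii), $H(b)\le D(b)\lesssim r_bN_b\le m$. Finally,
$\log(1+s_i)=-\log(1-w_i)\ge w_i+w_i^2/2$. There are at least $N_\alpha/2$
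indices $i\le N_\alpha$, and for these $s_i(\alpha)\ge C^{-2}$, so that
$w_i(\alpha)\ge1/(2C^2)$. Hence $H(\alpha)\ge4cN_\alpha$, with $c=1/(64C^4)$.

\subsection{The random term}

Since $-w_i'=2w_i(1-w_i)\log i$, we have, almost surely for all $\alpha\in(0,b]$,
\[
S(\alpha)=\int_\alpha^bW(t)\,dt,\qquad
W(t)=2\sum_iw_i(t)\bigl(1-w_i(t)\bigr)(\log i)\,\xi_i .
\]
Sum and integral may be interchanged because $\sum_iw_i(\alpha)|\xi_i|$ has finite
mean for $\alpha>0$ and is monotone in $\alpha$. As $N_t$ is decreasing in $t$, it
follows that
\begin{equation}\label{eq:S}
|S(\alpha)|\le(N_\alpha+m)\,T,\qquad T=\int_0^b\frac{|W(t)|}{N_t+m}\,dt .
\end{equation}
This holds almost surely at $\alpha=0$ as well. Indeed,
$\sum_iw_i(0)^2\,\E\xi_i^2<\infty$, so the series $S(0)$ converges almost surely,
and $S(\alpha)\to S(0)$ in $L_2(\Prob)$ as $\alpha\downarrow0$.

For $t\le b$ we have $(1-w_i(t))^2\le1-w_i(b)$. Therefore, by
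Lemma~\ref{lem:aux}(ii) and \eqref{eq:signal},
\[
\E W(t)^2\le8\sum_i\bigl(w_i(t)\log i\bigr)^2
+16\sup_i\bigl(w_i(t)\log i\bigr)^2\sum_j\bigl(1-w_j(b)\bigr)\theta_j^2
\lesssim(\log n)^2(N_t+m).
\]
In view of \eqref{eq:bm} this gives $\E T\lesssim b(\log n)/\sqrt m\le1/\log n$.
By Markov's inequality, the event $A_n=\{T\le2c\}$ satisfies
$\Prob(A_n^c)\lesssim1/\log n$. On $A_n$ the right side of \eqref{eq:split} is at
most a constant times $m$, plus $-4cN_\alpha+2cN_\alpha$. This proves the
theorem. \qed

\section{Proof of Theorem~\ref{thm:EB}}\label{sec:EB}

Fix any constant $K>\max(1,C_1/c)$ and define $a$ by $N_a=Km$, that is,
$r_a=\log n/\log(Km)$. Then $a<b$, because $Km>N_b$. Moreover $a\to\beta$ in the
Sobolev case and $a\to\infty$ in the analytic case, so $a$ is bounded away from
zero for large $n$.

\subsection{The likelihood outside $G_a$}

If $\alpha\ge0$ is not in $G_a$, then either $\alpha<a$ or
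$\ell_n(\alpha)<\ell_n(a)$. Hence, by Theorem~\ref{thm:lik}, on $A_n$,
\begin{equation}\label{eq:gap}
\sup_{\alpha\notin G_a}\ell_n(\alpha)\le\sup_{0\le\alpha\le a}\ell_n(\alpha)
\le\ell_n(b)-(cK-C_1)m .
\end{equation}
Since $b\in[0,\log n]$, we have $\ell_n(\hat\alpha_n)\ge\ell_n(b)$. Thus
$\hat\alpha_n\in G_a$ on $A_n$.

\subsection{The risk at $a$}

The squared bias of $\hat\mu_a$ is $\sum_i(1-w_i(a))^2\mu_{0,i}^2$. By
monotonicity and Lemma~\ref{lem:aux}(i) with $q=2b$, it is at most
\[
\sum_i\bigl(1-w_i(b)\bigr)\mu_{0,i}^2\le C^2\rho^2N_b^{-2b}
=C^2\rho^2N_b^{1+2p}/n\le C^2m^{1+2p}/n .
\]
The variance of $\hat\mu_{a,i}$ is $w_i(a)v_i(a)\le v_i(a)$. By
Lemma~\ref{lem:aux}(iii), both $\sum_iv_i(a)$ and $\bar v(a)D(a)$ are bounded by a
constant times $r_aN_a^{1+2p}/n$. Since $r_a\le r_b$ and $N_a=Km$, we conclude
from \eqref{eq:risk} and \eqref{eq:bm} that
\begin{equation}\label{eq:EU}
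\E U_n(a)\lesssim r_b\,m^{1+2p}/n\lesssim\eps_n^2,
\end{equation}
with a constant that depends on $K$. By Markov's inequality and \eqref{eq:U},
\[
\E\,\Pi_{\hat\alpha_n}\bigl(\|\mu-\mu_0\|\ge M_n\eps_n\mid Y\bigr)
\le\Prob(A_n^c)+\frac{\E U_n(a)}{M_n^2\eps_n^2}.
\]
The right side tends to zero uniformly over $\B$. \qed

\section{Proof of Theorem~\ref{thm:HB}}\label{sec:HB}

Let $I=[b-1/\log n,\,b]$. For large $n$ this interval lies in $[\delta,\infty)$,
for a fixed $\delta>0$. For $\alpha\in I$ we have
$\log(N_\alpha/N_b)=2(b-\alpha)(\log n)/(r_\alpha r_b)\le2$, so
$D(\alpha)\lesssim r_bN_b\le m$ by Lemma~\ref{lem:aux}(iii). The right side of
\eqref{eq:compare} is nonnegative, and for the pair $\alpha\le b$ this says that
$\ell_n(\alpha)\ge\ell_n(b)-D(\alpha)/2$. Furthermore,
$\int_I\lambda\ge e^{-c_\delta b}/\log n\ge e^{-m}$ for large $n$, by
Assumption~\ref{ass} and \eqref{eq:bm}. Hence there is a constant $C_2>0$, not
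depending on $K$, such that
\[
\int_0^\infty e^{\ell_n(\alpha)}\lambda(\alpha)\,d\alpha\ge e^{\ell_n(b)-C_2m}.
\]
Choose $K$ in Section~\ref{sec:EB} so large that $cK\ge C_1+C_2+1$. Then
\eqref{eq:gap} shows that $\int_{G_a^c}\lambda(\alpha\mid Y)\,d\alpha\le e^{-m}$
on $A_n$. We split the integral in \eqref{eq:HB} over $G_a$ and its complement,
and apply Markov's inequality and \eqref{eq:U} on $G_a$. This gives
\[
\E\,\Pi\bigl(\|\mu-\mu_0\|\ge M_n\eps_n\mid Y\bigr)
\le\Prob(A_n^c)+e^{-m}+\frac{\E U_n(a)}{M_n^2\eps_n^2}.
\]
By \eqref{eq:EU}, the right side tends to zero uniformly over $\B$. \qed

\section{Auxiliary lemma}\label{sec:aux}

\begin{lemma}\label{lem:aux}
Let $n\ge3$ and $\alpha\ge0$, and write $N=N_\alpha$ and $r=r_\alpha$.
\begin{enumerate}
\item[(i)] For $0\le q\le r$ we have $w_i(\alpha)\le C^2(N/i)^q$ and
$1-w_i(\alpha)\le C^2(i/N)^q$.
\item[(ii)] With constants depending only on $C$,
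\[
\sup_iw_i(\alpha)\log i\lesssim\log n,\qquad
\sum_i\bigl(w_i(\alpha)\log i\bigr)^2\lesssim N(\log n)^2 .
\]
\item[(iii)] If $\alpha\ge\delta>0$, then, with constants depending only on $C$
and $\delta$,
\[
\bar v(\alpha)\lesssim N^{2p}/n,\qquad
\sum_iv_i(\alpha)\lesssim N^{1+2p}/n,\qquad D(\alpha)\lesssim rN .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:model}, $C^{-2}(N/i)^r\le s_i\le C^2(N/i)^r$. Statement (i) follows
from $w_i\le\min(1,s_i)\le s_i^{q/r}$ and $1-w_i\le\min(1,1/s_i)\le s_i^{-q/r}$.

Put $x_i=\min(1,N/i)$. For $q>1$, comparison with an integral gives
\begin{equation}\label{eq:sum}
\sum_ix_i^q\le\int_0^\infty\min(1,N/x)^q\,dx=\frac{qN}{q-1}.
\end{equation}
Since $N\le n$, we have $\log i\le\log n+\log(1/x_i)\le5(\log n)x_i^{-1/4}$. By
(i), $w_i\le C^2x_i$. Thus $w_i\log i\le5C^2(\log n)x_i^{3/4}$, and (ii) follows
from \eqref{eq:sum} with $q=3/2$.

For (iii), note that $v_i\le\min(C^2i^{2p}/n,\,i^{-1-2\alpha})$ and
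$N^{-1-2\alpha}=N^{2p}/n$. Hence $v_i\le C^2(N^{2p}/n)\,x_i^{1+2\alpha}$, which
together with \eqref{eq:sum} gives the first two bounds. Finally, comparing with
an integral and splitting it at $y=1$,
\[
D(\alpha)\le N\int_0^\infty\log(1+C^2y^{-r})\,dy
\le N\Bigl(\log(1+C^2)+r+\frac{C^2}{r-1}\Bigr).
\]
As $r-1\ge2\delta$, the last bound follows.
\end{proof}

\end{document}
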